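# An Exact Efficiency Bound for Sampling Schemes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the asymptotic minimax risk, with its constant, for estimating $\mathbb E^f[h(X)]$ from one draw from $f$ and $n$ adaptively chosen evaluations of $f$ and $h$. The dimension $d$ tends to infinity with $n/d$ fixed. The target has a known scale and smooth summable interactions, and the Poisson equation for $h$ has a smooth solution whose gradient is nearly orthogonal to the score. The bound on derivatives is allowed to grow after $d$.

In this setting the minimax mean squared error is $\mathcal I\sigma^2d/n$, where $\mathcal I$ is the Fisher information per coordinate and $2\sigma^2$ is the largest Langevin asymptotic variance allowed for $h$. The optimally tuned random walk Metropolis average has 3.02 times this risk. Hence no Rao-Blackwellization, importance weighting or other use of the same number of evaluations can reduce its error uniformly by more than 66.9%. We construct a Metropolis-Hastings algorithm that attains the bound to any prescribed accuracy, by using points that are never accepted to compute a reflection.

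Keywords: Monte Carlo algorithm, Metropolis, Rao-Blackwellization, minimax risk, optimal scaling, over-relaxation, computing cost.

## 1. Introduction.

Casella and Robert (1994) showed that the candidates rejected by the Accept-Reject and Metropolis algorithms can be recycled. In their one-dimensional experiments, a Rao-Blackwellized Importance Sampling estimator removed up to 94% of the mean squared error of the Metropolis average. They ended by calling for a decision theory of simulation methods, which would charge for computation and identify the improvements that hold uniformly.

Recycling estimators have since been studied by Tan (2006), Delmas and Jourdain (2009), Douc and Robert (2011) and Rudolf and Sprungk (2020), among others. These papers compare particular estimators. They do not say how much can be gained by the best possible use of the evaluations.

The standard benchmark in high dimension is the optimal scaling theory of Gelman, Roberts and Gilks (1996) and Roberts, Gelman and Gilks (1997). There the random walk Metropolis algorithm, run for a number of steps proportional to $d$, approximates a Langevin diffusion. Its best acceptance rate is 0.234, and on a normal target it then has efficiency $0.331/d$ relative to independent sampling. This is an optimum within a one-parameter family of algorithms.

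We solve the decision problem in the same regime, over all algorithms that learn about $f$ and $h$ only by evaluating them. The class of problems, given in Section 2, consists of smooth weakly interacting targets of known scale and integrands with a regular Poisson solution. On this class, as the bound on derivatives grows, the best possible efficiency is exactly $1/d$ per evaluation. The number 0.331 is therefore the fraction of the attainable precision that the Metropolis average achieves. The remainder can be recovered by an explicit reversible chain. The lower bound holds for every continuous nondecreasing loss, and it persists when the normalizing constant is known and the target is known to be a product.

The evaluation model is that of Mathé and Novak (2007), who compared adaptive and nonadaptive methods. Lower bounds on the order of the number of evaluations are known for normalizing constants (Ge, Lee and Lu, 2020) and for sampling (Chewi *et al.*, 2023; Zou and Wang, 2026). We know of no earlier determination of the minimax constant. Pozza and Zanella (2024) proved that choosing the next state among several candidates gains nothing per evaluation. Our algorithm lies outside that class, since its candidate is computed from earlier evaluations. The much larger variance reduction of Mijatović and Vogrinc (2019) uses the known factor of a product target, which is information that we do not supply.

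Several ingredients are borrowed. The reflection is the over-relaxation of Adler (1981). Finite differences on a random subspace were used for parallel sampling by Pozza and Zanella (2026), and an auxiliary center appears in Tjelmeland (2004). Averaging over a Gaussian prior, for which adaptive linear measurements behave like fixed ones, is a standard device (Traub, Wasilkowski and Woźniakowski, 1988).

Section 2 states the decision problem and the main theorem. Section 3 describes the reflection algorithm, and Section 4 computes its risk together with that of the Metropolis average. Section 5 proves the lower bound for general schemes. Section 6 discusses the scope of the result.

## 2. The Decision Problem.

Let $f=e^{-V}$ be a probability density on $\mathbb R^d$, let $h$ be an integrand, and put $\theta=\mathbb E^f[h(X)]$.

A *scheme with budget $n$* is given $Z_0\sim f$ and may simulate further independent random variables. It chooses $n$ points one at a time, and learns the values of $f$ and $h$ at each point before choosing the next. It then reports an estimate $\delta$. Its rules are measurable and may depend on $d$, $n$ and the class of problems. All other computation is free.

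The Metropolis algorithm, Importance Sampling, Accept-Reject stopped after $n$ candidates, and their Rao-Blackwellized versions are schemes. So are adaptive, nonreversible and non-Markovian methods based on the same information.

Write $\mathcal Lu=\Delta u-\nabla V\cdot\nabla u$ for the Langevin generator, and set

$$D_i^r(F)=\sup_x\sum_{j_2,\dots,j_r}|\partial_i\partial_{j_2}\cdots\partial_{j_r}F(x)|.$$

The class $\mathcal C_d(K)$ consists of the pairs $(f,h)$ with $V\in C^3$ that satisfy the following conditions.

- **(A1)** $D_i^2(V)\le K$ and $D_i^3(V)\le K$ for every $i$.
- **(A2)** $\mathbb E^f[(|\nabla V|^2/d-1)^2+(\Delta V/d-1)^2]\le Kd^{-1/2}$.
- **(A3)** $h=\theta-\mathcal Lu$ for some $u\in C^4$ with $\sum_iD_i^r(u)^2\le K$ for $r=1,\dots,4$, and $\mathbb E^f[u^2+(\Delta u)^4+(\nabla V\cdot\nabla u)^4]\le K$.
- **(A4)** $\sigma^2:=\mathbb E^f|\nabla u|^2\le1$.

Condition (A2) fixes the unit of length, so that $\mathcal I=\mathbb E^f|\nabla V|^2/d$ is asymptotically 1. Condition (A4) fixes the unit of $h$, since $2\sigma^2$ is the asymptotic variance of the Langevin time average. The product $\mathcal I\sigma^2$ does not depend on the unit of length. The last moment in (A3) says that $\nabla u$ is nearly orthogonal to $\nabla V$, whose length is about $\sqrt d$.

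**Example 2.1** Let $V=\sum_iV_1(x_i)$, with $V_1''$ and $V_1'''$ bounded and $\mathbb E^f[V_1'(X_1)^2]=1$. Let $h$ be a function of $x_1$ whose Poisson solution is square integrable and has four bounded derivatives. After rescaling $h$, this problem lies in $\mathcal C_d(K)$ for a fixed $K$. The class also contains normal targets with linear integrands, suitably scaled, when the precision matrix has trace $d$, bounded absolute row sums and a bounded inverse.

Let $\delta_\ell$ be the average of $h$ over $n$ states of the Metropolis chain started at $Z_0$, with candidates drawn from $\mathcal N_d(x,\ell^2I/d)$. Let $\delta_{k,L}$ be the corresponding average for the reflection algorithm of Section 3, with the same budget. Put

$$\mathcal E_\ell=\tfrac12\ell^2\Phi(-\ell/2),\qquad \mathcal E_{k,L}=\frac{2}{k+2}\,\mathbb E\big[|g|^2\Phi(-|g|/L)\big],\quad g\sim\mathcal N_k(0,I).$$

The maximum of $\mathcal E_\ell$ is about $0.3314$, at $\ell\approx2.38$. The quantity $\mathcal E_{k,L}$ tends to $k/(k+2)$ as $L\to\infty$.

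**Theorem 2.1** *Fix $T>0$, let $n=\lfloor Td\rfloor$, and write $R_{d,K}(\delta)=\sup_{\mathcal C_d(K)}T\,\mathbb E(\delta-\theta)^2$.*

*(a) For every continuous nondecreasing $w:[0,\infty)\to[0,\infty)$,*

$$\lim_{K\to\infty}\liminf_{d\to\infty}\ \inf_\delta\ \sup_{\mathcal C_d(K)}\mathbb E\,w\big(\sqrt T\,|\delta-\theta|\big)\ \ge\ \mathbb E\,w(|\mathcal N(0,1)|),$$

*where the infimum is over all schemes with budget $n$. This remains true if the supremum is restricted to product densities and additive integrands.*

*(b) For all $k$, $L$ and $K$, $\ \limsup_dR_{d,K}(\delta_{k,L})\le1/\mathcal E_{k,L}$.*

*(c) For every $\ell$, $\ \lim_K\liminf_dR_{d,K}(\delta_\ell)=\lim_K\limsup_dR_{d,K}(\delta_\ell)=1/\mathcal E_\ell$.*

*In particular,*

$$\lim_K\liminf_d\inf_\delta R_{d,K}(\delta)=\lim_K\limsup_d\inf_\delta R_{d,K}(\delta)=1,$$

*while the best Metropolis average has limiting maximum risk $1/\max_\ell\mathcal E_\ell\approx3.017$.*

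## 3. The Reflection Algorithm.

Fix an integer $k\ge1$ and a spread $L>0$. Given $Z_t=x$, the next state is produced as follows.

1. `Simulate` a $d\times k$ matrix $S$ with independent $\mathcal N(0,1/d)$ entries and $\xi\sim\mathcal N_k(0,L^2I)$; `set` $C=x+S\xi$.
2. `Compute` $\hat g_j=V(C+Se_j)-V(C)-\frac12$ for $j=1,\dots,k$; `set` $\zeta=2(\xi-\hat g)$ and $Y=x+S\zeta$.
3. `Take` $Z_{t+1}=Y$ `with probability`
$$1\wedge\frac{f(Y)}{f(x)}\exp\Big\{\frac{|\xi|^2-|\xi-\zeta|^2}{2L^2}\Big\};$$
`otherwise take` $Z_{t+1}=x$.

One iteration costs $m=k+2$ evaluations, against $m=1$ for the Metropolis algorithm. In both cases we average $h$ over the first $n_0=\lfloor n/m\rfloor$ states.

The points $C$ and $C+Se_j$ are never accepted. They locate the minimum of $V$ on a random $k$-dimensional plane through $x$, and $Y$ is the mirror image of $x$ in that estimated minimum.

**Lemma 3.1** *The reflection algorithm is reversible with respect to $f$.*

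**Proof.** Fix $S$. The map $(x,\xi)\mapsto(Y,\xi-\zeta)$ leaves $C$ unchanged. In the coordinates $(C,\xi)$, which are related to $(x,\xi)$ by a shear, it reads $\xi\mapsto2\hat g(C)-\xi$. It is therefore an involution that preserves Lebesgue measure. Step 3 is the Metropolis ratio of this involution for the joint density of $(x,\xi)$, so the move is reversible (Tierney, 1998). Averaging over $\xi$ and $S$ gives the result. ∎

The two algorithms have a common form. Put $v(z)=V(x+Sz)-V(x)$ for $z\in\mathbb R^k$. Each algorithm moves to $x+S\zeta$ with probability $\alpha=1\wedge e^{q-v(\zeta)}$. For the Metropolis algorithm, $k=1$, $\zeta=\ell$ and $q=0$. For the reflection algorithm,

$$\zeta_j=2\big\{\xi_j-v(\xi+e_j)+v(\xi)+\tfrac12\big\},\qquad q=\frac{|\xi|^2-|\xi-\zeta|^2}{2L^2}.$$

Let $\zeta^*$ and $\alpha^*$ be the functions of $(g,\xi)$ obtained when $v$ is replaced by the quadratic $v^*(z)=g\cdot z+|z|^2/2$.

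**Lemma 3.2** *Let $g\sim\mathcal N_k(0,I)$ be independent of $\xi$, and put $J=\mathbb E[\alpha^*|\zeta^*|^2]$. For both algorithms, $\mathbb E[\alpha^*\zeta^*\cdot g]=-J/2$, and $J/(4m)$ is the corresponding efficiency $\mathcal E_\ell$ or $\mathcal E_{k,L}$.*

**Proof.** For the Metropolis algorithm, $s=\ell g+\ell^2/2$ has a density $p$ satisfying $e^{-s}p(s)=p(-s)$. Hence $(1\wedge e^{-s})p(s)$ is even. This gives $\mathbb E[\alpha^*s]=0$ and $\mathbb E\alpha^*=2\Phi(-\ell/2)$, from which both claims follow.

For the reflection algorithm, $\zeta^*=-2g$ and $v^*(\zeta^*)=0$. Thus $\zeta^*\cdot g=-|\zeta^*|^2/2$. Given $g$, the variable $\alpha^*$ is the Metropolis probability for shifting a standard normal vector by $2g/L$. Therefore $\mathbb E[\alpha^*\mid g]=2\Phi(-|g|/L)$, and $J=8\,\mathbb E[|g|^2\Phi(-|g|/L)]$. ∎

Table 3.1 shows the resulting gains.

**Table 3.1** – Limiting efficiency of the reflection algorithm ($d\to\infty$, then $L\to\infty$), and percent decrease in maximum risk over the best Metropolis average.

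| $k$ | 1 | 2 | 4 | 8 | 18 | $\infty$ |
|---|---|---|---|---|---|---|
| Efficiency | .333 | .500 | .667 | .800 | .900 | 1 |
| Percent decrease | 0.6 | 33.7 | 50.3 | 58.6 | 63.2 | 66.9 |

## 4. The Risk of the Metropolis and Reflection Averages.

In this section $P$ is the kernel of either algorithm and $\mathcal E=J/(4m)$. Norms and inner products of functions are those of $L^2(f)$. Constants may depend on $K$ and on the tuning parameters, and every $o(1)$ is uniform over $\mathcal C_d(K)$.

**Lemma 4.1** *As $d\to\infty$, $\ \|d(P-I)u-\frac J2\mathcal Lu\|=o(1)$.*

**Proof.** *Step 1: size estimates.* Fix $x$ and a unit vector $a$. Put $A=\nabla^2V(x)$, $g=S^{\mathsf T}\nabla V(x)$ and $\eta=(\log d/d)^{1/2}$. Let $\mathbb E_x$ denote expectation over $(S,\xi)$. The letter $\Theta$ stands for a nonnegative variable, changing from line to line, such that for every $p$

$$\mathbb E_x\Theta^p\le C_p\big(1+|\nabla V(x)|/\sqrt d\,\big)^{C_p}.$$

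Sums and products of such variables are of the same kind.

By (A1), $\|A\|_{op}\le K$ and $\|\nabla^2V(x+y)-A\|_{op}\le K|y|_\infty$. Gaussian moment bounds show that each of the following is a $\Theta$:

$$|\xi|,\quad\|S\|_{op},\quad|g|,\quad\sqrt d\,|S^{\mathsf T}a|,\quad\sqrt d\,|S^{\mathsf T}Aa|,\quad\eta^{-1}\max_i|S_{i\cdot}|,\quad\sqrt d\,\Big\|S^{\mathsf T}AS-\frac{\Delta V}dI\Big\|_{op}.$$

Thus $|Sz|\le\Theta|z|$ and $|Sz|_\infty\le\Theta\eta|z|$. Taylor's formula gives, simultaneously for all $z$,

$$\Big|v(z)-g\cdot z-\frac{\Delta V(x)}{2d}|z|^2\Big|\le\Theta\eta(1+|z|)^3.\tag{4.1}$$

In particular $|\zeta|\le\Theta$.

*Step 2: the drift in a fixed direction.* For $0\le s\le1$, put $S_s=S-(1-s)aa^{\mathsf T}S$, and define $v_s,\zeta_s,\alpha_s$ by using $S_s$ in place of $S$. The bounds on $\|S\|_{op}$, on the rows, on $S^{\mathsf T}\nabla V$ and on $S^{\mathsf T}Aa$ hold for $S_s$, uniformly in $s$. Therefore $|\nabla_zv_s(z)|\le\Theta(1+|z|)$, and

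$$|\partial_sv_s(z)|=|a^{\mathsf T}Sz|\,|a\cdot\nabla V(x+S_sz)|\le\Theta d^{-1/2}(1+|z|)^3\big(|a\cdot\nabla V(x)|+\eta\big).$$

The function $1\wedge e^{y}$ is 1-Lipschitz. The chain rule then gives

$$|\alpha_1\zeta_1-\alpha_0\zeta_0|\le\Theta d^{-1/2}\big(|a\cdot\nabla V(x)|+\eta\big).$$

The vector $S^{\mathsf T}a$ has mean zero and is independent of $(S_0,\xi)$, so $\mathbb E_x[\alpha_0\zeta_0\cdot S^{\mathsf T}a]=0$. Taking $a=r/|r|$, we obtain for every fixed vector $r$

$$d\,\big|\mathbb E_x[\alpha\zeta\cdot S^{\mathsf T}r]\big|\le(\mathbb E_x\Theta)\big(|r\cdot\nabla V(x)|+\eta|r|\big).\tag{4.2}$$

*Step 3: expansion of $u$.* By (A3), the Frobenius norms of $\nabla u$, $B=\nabla^2u(x)$, $\nabla^3u$ and $\nabla\Delta u$ are at most $\sqrt K$. Hence

$$S^{\mathsf T}BS=\frac{\Delta u}dI+\Xi,\qquad\|\Xi\|_{op}\le\Theta/d.$$

Evaluated at three columns of $S$, the tensor $\nabla^3u(x)$ is a cubic Gaussian polynomial. Its $L^2$ norm is at most $Cd^{-3/2}(\|\nabla^3u\|_F+|\nabla\Delta u|)$, so it is bounded by $\Theta d^{-3/2}$. At $y=S\zeta$, the fourth-order Taylor remainder is at most

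$$|y|_\infty^3\sum_iD_i^4(u)|y_i|\le\Theta\eta^3.$$

Consequently

$$d(P-I)u(x)=d\,\mathbb E_x[\alpha\zeta\cdot S^{\mathsf T}\nabla u]+\tfrac12\Delta u\,\mathbb E_x[\alpha|\zeta|^2]+\tfrac d2\,\mathbb E_x[\alpha\zeta^{\mathsf T}\Xi\zeta]+O(d\eta^3\mathbb E_x\Theta),\tag{4.3}$$

and $d\eta^3\to0$. Together with (4.2), this gives for all $x$

$$|d(P-I)u|\le C\big(1+|\nabla V|/\sqrt d\,\big)^C\big(1+|\Delta u|+|\nabla V\cdot\nabla u|\big).\tag{4.4}$$

*Step 4: atypical points.* Integrating the inequality $V(x+y)\le V(x)+y\cdot\nabla V(x)+K|y|^2/2$ after exponentiation shows that $\mathbb E^fe^{-y\cdot\nabla V}\le e^{K|y|^2/2}$. Each $\partial_iV$ is therefore sub-Gaussian, and all moments of $|\nabla V|/\sqrt d$ are bounded. By this fact and (A2), the set

$$\mathcal G=\Big\{\big||\nabla V|^2/d-1\big|+|\Delta V/d-1|\le d^{-1/8},\ \ |\nabla V|_\infty\le\log d\Big\}$$

has probability $1-o(1)$. By (4.4), (A3) and Hölder's inequality, both $d(P-I)u$ and $\mathcal Lu$ have norm $o(1)$ on its complement.

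*Step 5: typical points.* For $x\in\mathcal G$, (4.1) gives $|\zeta-\zeta^*|+|\alpha-\alpha^*|\le\Theta d^{-1/8}$. The covariance of $g$ is $(1+o(1))I$. By Lemma 3.2,

$$\mathbb E_x[\alpha|\zeta|^2]=J+o(1),\qquad\mathbb E_x[\alpha\zeta\cdot g]=-J/2+o(1).$$

Write $\nabla u=(\nabla V\cdot\nabla u)\nabla V/|\nabla V|^2+r$. Then $r\cdot\nabla V=0$ and $|r|\le\sqrt K$. By (4.2), the first term of (4.3) equals $(-J/2+o(1))\nabla V\cdot\nabla u+o(1)$.

In the third term we may replace $(\alpha,\zeta)$ by $(\alpha^*,\zeta^*)$ at a cost of $o(1)$, and then condition on $(g,\xi)$. With $b=\nabla V/|\nabla V|$,

$$\mathbb E_x[\Xi\mid g]=(b^{\mathsf T}Bb)\Big(\frac{gg^{\mathsf T}}{|\nabla V|^2}-\frac Id\Big),\qquad|b^{\mathsf T}Bb|\le|b|_\infty\sum_i|b_i|D_i^2(u)=o(1).$$

The third term is thus $o(1)$. On $\mathcal G$, the error in the lemma is at most $o(1)(1+|\Delta u|+|\nabla V\cdot\nabla u|)$, and (A3) completes the proof. ∎

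The next result compares the two algorithms problem by problem.

**Proposition 4.2** *Let $T$ be fixed, $n=\lfloor Td\rfloor$, and let $\delta$ be the average of either chain. Uniformly over $\mathcal C_d(K)$,*

$$\frac{\sigma^2}{\mathcal E}-\frac{\|u\|^2}{2\mathcal E^2T}-o(1)\ \le\ T\,\mathbb E(\delta-\theta)^2\ \le\ \frac{\sigma^2}{\mathcal E}+o(1).$$

**Proof.** Put $\tau=J/(2d)$, so that $n_0\tau\to2\mathcal ET$. By Lemma 4.1,

$$h-\theta=(I-P)u/\tau+r,\qquad\|r\|=o(1).$$

By stationarity, the average of $r$ along the chain has $L^2$ norm at most $\|r\|$. Integration by parts gives $\langle u,-\mathcal Lu\rangle=\sigma^2$, so $\langle u,(I-P)u\rangle=\tau(\sigma^2+o(1))$. Also $\|(I-P)u\|=O(\tau)$.

Let $\mu$ be the spectral measure of $u$ for the self-adjoint operator $P$. Then

$$\mathbb E\Big(\sum_{t<n_0}(I-P)u(Z_t)\Big)^2=\int\big\{n_0(1-\lambda^2)-2\lambda(1-\lambda^{n_0})\big\}\,\mu(d\lambda).\tag{4.5}$$

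On $[-1,1]$ the integrand is at most $2n_0(1-\lambda)$. For $\lambda<0$ this follows from $1-\lambda^{n_0}\le n_0(1-\lambda)$. The integrand is also at least $2n_0(1-\lambda)-n_0(1-\lambda)^2-2$. Dividing (4.5) by $(n_0\tau)^2$ gives both bounds. ∎

**Proof of Theorem 2.1(b) and (c).** The upper bounds follow from Proposition 4.2 and (A4).

For the lower bound in (c), take $f$ standard normal and $u=\sqrt2\cos(jx_1)/j$. For each fixed $j$, the resulting problem lies in $\mathcal C_d(K)$ once $K$ is large. It has $\sigma^2=1-e^{-2j^2}$ and $\|u\|^2\le2/j^2$. Apply Proposition 4.2 and let $j\to\infty$. ∎

For strongly log-concave targets the gain persists in runs of any length.

**Corollary 4.3** *Restrict $\mathcal C_d(K)$ to targets with $\nabla^2V\ge I/K$. For the Metropolis average, the bounds of Proposition 4.2 then hold uniformly in $T=n/d\ge1$. For every $\varepsilon>0$, some random mixture of reflection and Metropolis steps has an average satisfying, uniformly in $n\ge d$,*

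$$\frac nd\,\mathbb E(\delta-\theta)^2\le(1+\varepsilon)\sigma^2+o(1).$$

**Proof.** By Theorem 1 of Andrieu *et al.* (2024), when $I/K\le\nabla^2V\le KI$ the Metropolis kernel has spectral gap at least $1.972\cdot10^{-4}\,\ell^2e^{-2K\ell^2}/(Kd)$. A reversible mixture that gives this kernel weight $p$ has right spectral gap at least $p$ times as large.

Lemma 4.1 holds for the mixture by linearity. Charging $k+2$ evaluations for every step, its efficiency is at least $(1-p)\mathcal E_{k,L}$.

In the proof of Proposition 4.2, boundedness of $T$ was needed only for the residual $r$, which has mean zero. Apply the upper bound in (4.5) to $(I-P)^{-1}r$. The average of $r$ then has mean square at most $2\|r\|^2/(n_0\,\mathrm{gap})=o(d/n)$. It remains to take $p$ small and $k$, $L$ large. ∎

## 5. The Lower Bound for General Sampling Schemes.

We draw $V$ and $h$ from two random fields with a small unknown correlation. The value of $\theta$ is nearly proportional to this correlation. Each evaluation supplies at most about one unit of information on it, wherever the point is placed.

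**Lemma 5.1** *Let $(W,\omega)$ be a random pair with $W\in\mathbb R^D$. Suppose that the Kullback-Leibler divergence of its law from $\mathcal N_D(0,I)\otimes\nu$ is at most $\kappa$, for some probability measure $\nu$. Independently, let $t\sim\mathcal N(0,1/p)$ and $G\sim\mathcal N_D(0,I)$, and put $H=tW+G$.*

*A randomized procedure sees $\omega$, then chooses vectors $a_1,\dots,a_n$ successively and observes $a_i\cdot W$ and $a_i\cdot H$. Let $\theta=b\cdot H$, where $b$ is a function of $W$. Suppose that $b\cdot W\ge A_1$ and $|b|\le A_2$ with probability at least $1-\varepsilon$, where $0<\varepsilon<1$. Then, for every estimator $\delta$ and every nondecreasing $w$ with values in $[0,1]$,*

$$\mathbb E\,w(|\delta-\theta|)\ge\mathbb E\,w(s|\mathcal N(0,1)|)-\varepsilon-\frac{8(\kappa+1)}{\varepsilon^2n},\qquad s=\frac{\big(A_1-A_2\sqrt{(1+\varepsilon)n}\big)_+}{\sqrt{p+(1+\varepsilon)n}}.$$

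**Proof.** Let $\Pi$ be the orthogonal projection on the span of the $a_i$, and let $E=\{|\Pi W|^2>(1+\varepsilon)n\}$.

Consider first the law $Q$ under which $(W,\omega)\sim\mathcal N_D(0,I)\otimes\nu$, everything else being unchanged. Condition on $\omega$, $t$, $G$ and the randomization. Each $a_i$ is then determined by the earlier values $a_j\cdot W$. Orthonormalize the $a_i$ in order. The coordinates of $W$ along the resulting directions are successive independent standard normal variables. Thus $|\Pi W|^2$ is stochastically dominated by $\chi^2_n$, and $Q(E)\le e^{-\varepsilon^2n/8}$.

The data processing inequality gives $\Pr(E)\log(1/Q(E))\le\kappa+\log2$. Hence $\Pr(E)\le8(\kappa+1)/(\varepsilon^2n)$ under the true law.

Now reveal $W$ and the randomization after all observations have been made. The observations are adaptively chosen linear functionals of the Gaussian vector $(t,G)$. Its posterior is therefore the one obtained by treating the $a_i$ as fixed. Since $\Pi H=t\Pi W+\Pi G$, the posterior variance of $t$ is $1/(p+|\Pi W|^2)$. The vector $(I-\Pi)G$ remains standard normal on its subspace and independent of $t$. We have

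$$\theta=b\cdot\Pi H+t\,b\cdot(I-\Pi)W+b\cdot(I-\Pi)G.$$

The posterior of $\theta$ is thus normal, with standard deviation at least

$$\frac{(b\cdot W-|b|\,|\Pi W|)_+}{\sqrt{p+|\Pi W|^2}}.$$

Outside $E$ and the exceptional event for $b$, this is at least $s$. The posterior expected loss of any estimate is then at least $\mathbb E\,w(s|\mathcal N(0,1)|)$. ∎

We next build one coordinate of the target. Fix positive integers $M,N$ and a radius $R$, and put

$$\varphi(x)=(2/N)^{1/2}\big(\cos((M+a)x)\big)_{a=1,\dots,N},\qquad|\varphi|\le\sqrt2.$$

For small $\beta>0$, let $\Lambda=\beta^{-2}$ and let $\gamma$ be the $\mathcal N(0,\Lambda^2)$ density. For $j\in\mathbb R^N$ with $|j|\le R$, define

$$V_j(x)=\frac{x^2}{2\Lambda^2}-\beta\,j\cdot\varphi(x),\qquad f_j\propto e^{-V_j}.$$

**Lemma 5.2** *The following hold as $\beta\to0$, uniformly in $|j|\le R$.*

*(i) $m(j):=\mathbb E^{f_j}\varphi=\beta j/N+O(\beta^2)$.*

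*(ii) $\mathcal I(j):=\mathbb E^{f_j}(V_j')^2=\mathbb E^{f_j}V_j''=\beta^2N^{-1}\sum_a(M+a)^2j_a^2+O(\beta^3)$.*

*(iii) For $z\in\mathbb R^N$, the equation $-u''+V_j'u'=z\cdot(\varphi-m(j))$ has a centered solution $u_{j,z}$ that is linear in $z$. Its derivatives of orders 1 to 4 are bounded by $C_\beta|z|$, and*

$$\|u_{j,z}'\|_{L^2(f_j)}\le\Big(\frac1{M\sqrt N}+O(\beta)\Big)|z|.$$

**Proof.** Let $\langle F\rangle$ be the average of a $2\pi$-periodic function over a period. Its Fourier series shows that $\int F\gamma=\langle F\rangle+O(e^{-\Lambda^2/2}\sup|F|)$. We have $\langle\varphi\rangle=0$, $\langle\varphi\varphi^{\mathsf T}\rangle=I/N$ and $\langle\varphi'\varphi'^{\mathsf T}\rangle=\mathrm{diag}((M+a)^2)/N$. Moreover $x/\Lambda^2$ has $L^2(f_j)$ norm $O(\beta^2)$. Expanding $e^{\beta j\cdot\varphi}$ gives (i) and (ii). The equality of the two expectations in (ii) is an integration by parts.

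For (iii), put $\bar h=z\cdot(\varphi-m(j))$ and define $u'$ by

$$f_j(x)u'(x)=\int_x^\infty\bar hf_j=-\int_{-\infty}^x\bar hf_j.$$

For $x\ge0$ this reads

$$u'(x)=\int_0^\infty\bar h(x+y)\exp\Big\{-\frac{xy}{\Lambda^2}-\frac{y^2}{2\Lambda^2}+\beta j\cdot(\varphi(x+y)-\varphi(x))\Big\}\,dy.$$

Differentiation in $x$ introduces only factors bounded by polynomials in $y$. The same argument applies for $x\le0$ with the second integral. This proves the bounds on the derivatives.

For $r$ with $\int r\gamma=0$, write $\mathcal Ar(x)=\gamma(x)^{-1}\int_{-\infty}^xr\gamma$. Expansion in Hermite polynomials gives $\|\mathcal Ar\|_{L^2(\gamma)}\le\Lambda\|r\|_{L^2(\gamma)}$. Now $u'=-e^{-\beta j\cdot\varphi}\mathcal A\psi$, where

$$\psi=\bar he^{\beta j\cdot\varphi}=z\cdot\varphi+O(\beta|z|)$$

is periodic and satisfies $\int\psi\gamma=0$.

Let $\Psi_1$ and $\Psi_2$ be the periodic first and second antiderivatives of $\psi-\langle\psi\rangle$ with zero average. Direct differentiation verifies that

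$$\mathcal A\psi=\Psi_1+\frac{x\Psi_2}{\Lambda^2}+\mathcal Ar,\qquad r=\langle\psi\rangle+\Big(\frac{x^2}{\Lambda^4}-\frac1{\Lambda^2}\Big)\Psi_2.$$

Since $\langle\psi\rangle$ is exponentially small, $\|r\|_{L^2(\gamma)}=O(|z|/\Lambda^2)$. The last two terms of $\mathcal A\psi$ therefore have norm $O(|z|/\Lambda)$. The norm of $\Psi_1$ is at most $|z|/(M\sqrt N)+O(\beta|z|)$. Finally $f_j=(1+O(\beta))\gamma$ uniformly, which gives (iii). ∎

**Proof of Theorem 2.1(a).** By truncation, scaling and monotone convergence, we may assume $0\le w\le1$. We construct problems in dimension $d+1$ and use only $n/d\to T$.

*Step 1: a random problem.* Fix $0<\varepsilon<1/4$, and choose integers $N\ge8T/\varepsilon^2$ and $M\ge N/\varepsilon$. Let $W_1,\dots,W_d$ be independent $\mathcal N_N(0,I)$ vectors, each conditioned to have norm at most $R$. Take $R$ so large that the conditioning event has probability at least $e^{-\varepsilon^3T}$ and $\mathbb E|W_1|^2\ge(1-\varepsilon/2)N$. Next fix $\beta$ small enough for the inequalities below. These choices do not depend on $d$.

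Let $t\sim\mathcal N(0,1/p)$ with $p=\varepsilon Td$. Let $G_1,\dots,G_d$ be independent standard normal vectors in $\mathbb R^N$, and set $H_i=tW_i+G_i$. With $c=\{(1+\varepsilon)(1+3\varepsilon)\beta\}^{-1}$, define

$$V(x)=\sum_{i=1}^dV_{W_i}(x_i),\qquad h(x)=\frac c{\sqrt d}\sum_{i=1}^dH_i\cdot\varphi(x_i),\qquad u(x)=\frac c{\sqrt d}\sum_{i=1}^du_{W_i,H_i}(x_i).$$

The target is proportional to $e^{-V}$, and $h=\theta-\mathcal Lu$.

*Step 2: membership in the class.* Put $\mathcal I_0=\mathbb E\,\mathcal I(W_1)>0$. Lemma 5.2(ii) gives $\sqrt{\mathcal I_0}\le(1+2\varepsilon)\beta M$. Use $\sqrt{\mathcal I_0}\,x$ as the new variable. This divides $|\nabla V|^2$ and $\Delta V$ by $\mathcal I_0$ and multiplies $\sigma^2$ by $\mathcal I_0$. It changes neither $\theta$ nor the information given by an evaluation.

Condition (A1) holds for a fixed $K$. Under the target the coordinates are independent, so the left side of (A2) is

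$$2\Big(\frac1{d\,\mathcal I_0}\sum_i\mathcal I(W_i)-1\Big)^2+O(1/d)=O_P(1/d).$$

Since $t\to0$, we have $d^{-1}\sum_i|H_i|^2\to N$ in probability. By Lemma 5.2(iii), the rescaled value of $\sigma$ is at most

$$\sqrt{\mathcal I_0}\,c\,\frac{1+\varepsilon}M+o_P(1)\le\frac{1+2\varepsilon}{1+3\varepsilon}+o_P(1).$$

Thus (A4) holds with probability tending to 1.

The same lemma bounds $\sum_iD_i^r(u)^2$ and $\mathbb E^fu^2$ by $Cd^{-1}\sum_i|H_i|^2$. Under the target, each of $\Delta u$ and $\nabla V\cdot\nabla u$ is a sum of independent terms. Its fourth central moment is at most $C(d^{-1}\sum_i|H_i|^2)^2$. Its mean has the form

$$d^{-1/2}\sum_iH_i\cdot q(W_i)=t\,d^{-1/2}\sum_iW_i\cdot q(W_i)+d^{-1/2}\sum_iG_i\cdot q(W_i)$$

for a bounded function $q$. This is $O_P(1)$, because $t=O_P(d^{-1/2})$.

Hence there is a $K$ such that, for all large $d$, conditions (A1)–(A4) hold with probability at least $1-\varepsilon$.

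*Step 3: the normalizing constant.* A scheme sees the normalized density, so it could learn $\Omega(W)=\int e^{-V}$ exactly. We use one more coordinate to blur this number.

Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. Independently of everything else, draw $r$ uniformly from $\{0,\dots,d^2-1\}$ and $\upsilon$ uniformly from $[0,d^{-9}]$. Give the coordinate $x_{d+1}$ the potential

$$V_0(y)=y^2/2+\rho\,d^{-6}\chi(d^2y-r),$$

with $\rho\in[0,1]$ chosen so that $\int e^{-V_0}=\sqrt{2\pi}\,e^{-\upsilon}$. This is possible for large $d$, since $\rho=1$ lowers the integral by order $d^{-8}$. The derivatives $V_0''$ and $V_0'''$ are bounded, and $h$ and $u$ do not involve $x_{d+1}$. Step 2 therefore remains valid with a larger $K$.

Unless $y_{d+1}\in(rd^{-2},(r+1)d^{-2})$, the log-density at a point $y$ equals

$$-V(y)-y_{d+1}^2/2-\{\log\Omega(W)-\upsilon\}+\text{a known constant}.\tag{5.1}$$

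Consider a modified experiment in which (5.1) is always returned and the last coordinate of $Z_0$ is standard normal. It does not involve $r$, so it evaluates a point in the exceptional interval with probability at most $n/d^2$. The law of the last coordinate of $Z_0$ has changed by $o(1)$ in total variation. The two experiments can thus be coupled to agree with probability $1-o(1)$, and we may work with the modified one.

*Step 4: application of Lemma 5.1.* Take $D=Nd$ and $\omega=(Z_0,\log\Omega(W)-\upsilon)$. Given $\omega$, an evaluation at $y$ is determined by $a\cdot W$ and $a\cdot H$, where $a=(\varphi(y_1),\dots,\varphi(y_d))$ in the original units. If necessary, extend the rules of the scheme arbitrarily to responses that cannot occur.

The divergence $\kappa$ has three contributions.

- Conditioning the $W_i$ contributes at most $\varepsilon^3Td$.
- The draw $Z_0$ contributes at most $2\sqrt2\beta Rd$, since $\log(f_j/\gamma)\le2\sqrt2\beta R$.
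- The second component of $\omega$ contributes $O(\log d)$. It lies in a fixed interval of length $O(d)$, and its conditional density is at most $d^9$.

For small $\beta$ and large $d$, it follows that $\kappa\le2\varepsilon^3Td$ and $8(\kappa+1)/(\varepsilon^2n)\le17\varepsilon$.

We have $\theta=b\cdot H$ with $b=cd^{-1/2}(m(W_1),\dots,m(W_d))$. By Lemma 5.2(i) and the law of large numbers, with probability tending to 1,

$$b\cdot W\ge A_1:=(1-\varepsilon)c\beta\sqrt d,\qquad|b|\le A_2:=2c\beta/\sqrt N.$$

Since $2\sqrt{2T/N}\le\varepsilon$, the number $s$ of Lemma 5.1 satisfies

$$\liminf_d\sqrt T\,s\ \ge\ s_\varepsilon:=\frac{1-2\varepsilon}{(1+\varepsilon)(1+3\varepsilon)\sqrt{1+2\varepsilon}}.$$

The maximum risk over the class is at least the average risk of the random problem, less the probability that it falls outside the class. Applying Lemma 5.1 to the loss $w(\sqrt T\,\cdot)$ gives

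$$\liminf_d\ \inf_\delta\ \sup_{\mathcal C_{d+1}(K)}\mathbb E\,w\big(\sqrt T|\delta-\theta|\big)\ge\mathbb E\,w\big(s_\varepsilon|\mathcal N(0,1)|\big)-19\varepsilon.$$

The classes increase with $K$, and $s_\varepsilon\to1$ as $\varepsilon\to0$. This proves (a). All the problems used have a product density and an additive integrand.

The last assertion of the theorem follows from (a) with $w(x)=x^2$, together with (b) and (c). ∎

## 6. Conclusion.

Theorem 2.1 answers the question of uniform improvement in the optimal scaling regime. Every scheme has problems in the class on which its mean squared error is asymptotically at least 33.1% of that of the best Metropolis average. This includes schemes that integrate out the uniform variables, reweight the candidates or adapt the proposal. Decreases as large as those found by Casella and Robert in dimension one cannot therefore hold uniformly in high dimension.

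The Metropolis average can nevertheless be improved uniformly, by a factor that approaches 3.02. By Proposition 4.2, this gain is present on every problem in the class with $\sigma^2$ bounded away from zero, once $T$ is large. By Corollary 4.3, it holds for arbitrarily long runs on strongly log-concave targets.

The restrictions of the theorem should be kept in mind. The results are asymptotic in $d$, start from a draw from $f$, and assume that the scale of the target is known. The lower bound concerns the worst case when both $f$ and $h$ are accessible only through their values. Gradients, or an explicit formula for either function, can permit much larger gains on particular problems. The least favorable targets oscillate and are not log-concave, and the derivative bound they require grows with $T$. Condition (A3) also excludes integrands aligned with the log-density, such as $d^{-1/2}\log f$ for a normal target. We have not determined the sharp constant for log-concave targets, or for those integrands.

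## References

Adler, S.L. (1981) Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D* **23**, 2901-2904.

Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024) Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022-4071.

Casella, G. and Robert, C.P. (1994) Rao-Blackwellization of sampling schemes. Tech. report BU-1252-M, Cornell University. Published in *Biometrika* **83** (1996), 81-94.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023) Query lower bounds for log-concave sampling. arXiv:2304.02599.

Delmas, J.-F. and Jourdain, B. (2009) Does waste recycling really improve the multi-proposal Metropolis-Hastings algorithm? *J. Appl. Probab.* **46**, 938-959.

Douc, R. and Robert, C.P. (2011) A vanilla Rao-Blackwellization of Metropolis-Hastings algorithms. *Ann. Statist.* **39**, 261-277.

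Ge, R., Lee, H. and Lu, J. (2020) Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *Proc. 52nd ACM Symp. Theory of Computing*; arXiv:1911.03043.

Gelman, A., Roberts, G.O. and Gilks, W.R. (1996) Efficient Metropolis jumping rules. *Bayesian Statistics* **5**, 599-607.

Mathé, P. and Novak, E. (2007) Simple Monte Carlo and the Metropolis algorithm. *J. Complexity* **23**, 673-696.

Mijatović, A. and Vogrinc, J. (2019) Asymptotic variance for random walk Metropolis chains in high dimensions: logarithmic growth via the Poisson equation. *Adv. Appl. Probab.* **51**; arXiv:1707.08510.

Pozza, F. and Zanella, G. (2024) On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Pozza, F. and Zanella, G. (2026) Zeroth-order parallel sampling. arXiv:2601.19722.

Roberts, G.O., Gelman, A. and Gilks, W.R. (1997) Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110-120.

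Rudolf, D. and Sprungk, B. (2020) On a Metropolis-Hastings importance sampling estimator. *Electron. J. Statist.* **14**, 857-889.

Tan, Z. (2006) Monte Carlo integration with acceptance-rejection. *J. Comput. Graph. Statist.* **15**, 735-752.

Tierney, L. (1998) A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1-9.

Tjelmeland, H. (2004) Using all Metropolis-Hastings proposals to estimate mean values. Tech. report, Norwegian University of Science and Technology.

Traub, J.F., Wasilkowski, G.W. and Woźniakowski, H. (1988) *Information-Based Complexity.* Academic Press, New York.

Zou, Z. and Wang, M. (2026) The serial sampling exponent under functional inequalities. arXiv:2612.37448.
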